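# Newton's method for empirical likelihood at the edge of the convex hull

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical likelihood is computed by applying Newton's method to a dual function, which has no minimum unless the hypothesized mean is interior to the convex hull of the data. This paper determines what the iteration does at other means, for the self-concordant dual. Let $m$ of the $n$ observations lie on the smallest face containing the mean, with $m=0$ outside the hull. Suppose that the dimension is at most two, or that the distinct observations are in general position. Then with backtracking the weights converge to $m/n$ times the empirical likelihood weights of the face, and the squared Newton decrement converges to the integer $n-m$. Convergence can fail for other data, already in three dimensions. Applying the line search test to each observation separately restores it for all data. It also finds the face in a number of steps polynomial in $n$ and the logarithm of a condition number.

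## 1 Introduction

This paper describes what the standard algorithm for empirical likelihood does when the empirical likelihood is zero. The algorithm is Newton's method with backtracking, applied to a convex dual function. If the hypothesized mean $\mu$ is interior to the convex hull of the data, then the dual has a minimizer and the iteration finds it. Chen et al. (2002) proved this for a step reducing Newton method. Owen (2012) derived it from self-concordance, after extending the logarithm by a quartic. In profiling and bootstrapping, however, the algorithm is run without knowing whether $\mu$ is interior. When it is not, the dual is unbounded below and those guarantees do not apply.

Owen (2012, Section 3) reports what he has seen in such runs, using an earlier quadratic extension. The multiplier diverges and the gradient tends to zero. The weights sum to less than one, usually to almost nothing. If $\mu$ is on a face, then the number of surviving weights reflects the dimension of that face. We ask whether these observations are theorems, and what the iteration is computing when there is nothing to minimize.

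For the quartic extension they are theorems in dimension $d\le2$, and in every dimension for data in general position. The algorithm then finds the smallest face containing $\mu$ and solves the empirical likelihood problem on it. The squared Newton decrement, which measures suboptimality at interior points, instead counts the observations off the face. For general data the observations are false. The cause is that the diverging terms of the dual can pay for steps that the line search ought to reject. A small change to the line search removes this defect.

The same analysis bears on interior points. The self-concordance bound on the number of steps is proportional to $-\log\mathcal R(\mu)$, where $\mathcal R$ is the empirical likelihood ratio. Yet an example of Yang and Small (2013), discussed by Owen (2012), reaches a log likelihood near $-340$ in nine steps. We show, under the same conditions as above, that a mean at distance of order $\delta$ from a fixed boundary point takes $\log_2(1/\delta)+O(1)$ steps. The log likelihood there is $(n-m)\log\delta+O(1)$, so the usual bound is too large by a factor of order $n-m$.

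Earlier work on these degenerate cases concerns the optimization problem, or other algorithms. Grendár and Špitalský (2017) use directions of recession to study likelihoods under convex constraints, including cases where empirical likelihood fails to exist. Eck and Geyer (2021) show that likelihood maximizing sequences in an exponential family recover a limiting model on a face. Their log likelihood is bounded above. Ours is not, and so the objective values do not determine the limit. Interior point methods can detect infeasibility (Nesterov et al., 1999) and identify an optimal face (Mehrotra and Ye, 1993), by following a central path or a specially designed potential. We know of no earlier result that finds the limit of the backtracking iteration itself.

Section 2 sets up empirical likelihood on a face, and Section 3 gives the iteration and some bounds on it. Section 4 proves the convergence theorem and the step count. Section 5 has the counterexamples and Section 6 has the polynomial bound. Arithmetic is exact throughout.

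## 2 Empirical likelihood on a face

Let $X_1,\dots,X_n\in\mathbb R^d$ and $Z_i=X_i-\mu$. We assume that the $Z_i$ span $\mathbb R^d$. The empirical likelihood ratio $\mathcal R(\mu)$ is the maximum of $\prod_i nw_i$ over probability vectors $w$ with $\sum_iw_iZ_i=0$.

Let $F$ be the set of $i$ that receive positive weight from some such $w$. Let $N$ be its complement and put $m=|F|$. Then $F$ indexes the observations on the smallest face of the hull containing $\mu$. We have $m=n$ at interior points and $m=0$ outside the hull. By Tucker's (1956) theorem of the alternative, there is a vector $v$ with

$$Z_i^{\mathsf T}v=0\quad (i\in F),\qquad Z_i^{\mathsf T}v>0\quad(i\in N).\tag{1}$$

If $m>0$, let $\hat w$ maximize $\prod_{i\in F}w_i$ under the same constraints. These are the empirical likelihood weights of the face, with $\hat w_i=0$ on $N$. If $m=0$, put $\hat w=0$. The usual Lagrange argument (Owen, 2001) gives a vector $\lambda^*$ with

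$$s_i^*\equiv\frac1{m\hat w_i}=1+Z_i^{\mathsf T}\lambda^*,\qquad i\in F.$$

When $m<n$ we have $s_i^*\ge1/m>1/n$.

The quartic extension of the negative logarithm is

$$L(x)=\begin{cases}-\log x,&x\ge1/n,\\ \log n+y+y^2/2+y^3/3+y^4/4,&x<1/n,\end{cases}\qquad y=1-nx.$$

For $x<1/n$,

$$-L'(x)=n(1+y+y^2+y^3),\qquad L''(x)=n^2(1+2y+3y^2).\tag{2}$$

The function $L$ has four continuous derivatives, with $L'<0$, $L''>0$, $L'''<0$ and $L''''>0$. It is self-concordant (Owen, 2012): the inequality $|L'''|\le2(L'')^{3/2}$ reduces to $(1+3y)^2\le(1+2y+3y^2)^3$ for $y\ge0$. The dual function is

$$f(\lambda)=\sum_{i=1}^nL(s_i),\qquad s_i=1+Z_i^{\mathsf T}\lambda .$$

Its minimum is $\log\mathcal R(\mu)$ when $\mu$ is interior. We write $u_i=-L'(s_i)$. The weights attached to $\lambda$ are $w_i=u_i/n$, which equal $1/(ns_i)$ when $s_i\ge1/n$.

## 3 The Newton iteration

### 3.1 Two line searches

Let $\Delta\lambda=-(\nabla^2f)^{-1}\nabla f$ and $\Delta s_i=Z_i^{\mathsf T}\Delta\lambda$. Define

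$$\phi_i=L''(s_i)^{-1/2},\qquad b_i=u_i\phi_i,\qquad r_i=\Delta s_i/\phi_i .$$

If $s_i\ge1/n$, then $\phi_i=s_i$ and $b_i=1$. By (2), we always have $\phi_i\le\max(s_i,1/n)$ and $b_i\ge1$.

Let $W=\{(Z_i^{\mathsf T}\lambda)_{i=1}^n\mid\lambda\in\mathbb R^d\}$. The Newton equations are

$$\sum_{i=1}^n(b_i-r_i)z_i/\phi_i=0\quad\text{for all }z\in W.\tag{3}$$

Thus $r$ is the orthogonal projection of $b$ onto $\{(z_i/\phi_i)\mid z\in W\}$. The Newton decrement is $\nu=\|r\|$, and $\nu^2=\sum_ib_ir_i$.

Fix $\alpha\in(0,1/2)$ and $\beta\in(0,1)$. Starting from $\lambda_0=0$, we set $\lambda_{k+1}=\lambda_k+t_k\Delta\lambda_k$. *Ordinary backtracking* uses the first $t$ among $1,\beta,\beta^2,\dots$ for which

$$f(\lambda+t\Delta\lambda)\le f(\lambda)-\alpha t\nu^2.\tag{4}$$

*Termwise backtracking* uses the first one for which

$$L(s_i+t\Delta s_i)\le L(s_i)-tb_ir_i+(1-\alpha)tr_i^2,\qquad i=1,\dots,n.\tag{5}$$

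The two tests take the same order of work, and summing (5) gives (4).

For $t|r_i|<1$, self-concordance gives

$$L(s_i+t\Delta s_i)\le L(s_i)-tb_ir_i-t|r_i|-\log(1-t|r_i|)$$

(Boyd and Vandenberghe, 2004, Section 9.6). Because $-x-\log(1-x)\le x^2/(2-2x)$, test (5) holds for every $t\le1/(1+\nu)$.

We call a sequence of Newton steps from $\lambda_0=0$ *admissible* if each step satisfies (4) and $\beta/(1+\nu)\le t\le1$. Both line searches give admissible sequences. So does the damped step $t=1/(1+\nu)$ of Nesterov and Nemirovskii (1994), which also satisfies (5). A superscript $+$ denotes a value after one step.

### 3.2 Bounds on the iterates

When $f$ is unbounded below, descent alone does not control its individual terms. The next lemma does.

**Lemma 1.** *There is a constant $C_0\ge1$, depending only on $\alpha$, such that along every admissible sequence*

$$s_i\ge-C_0,\qquad \nu\le\|b\|\le C_0n,\qquad |L(s_i^+)-L(s_i)|\le C_0^2n^2 .$$

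*In particular, every step size is at least $\tau=\beta/(1+C_0n)$.*

*Proof.* Let $P=\sum_i\max(L(s_i)-\log n,0)$, so that $f-P=-\sum_i\log\max(s_i,1/n)$. One step multiplies $\max(s_i,1/n)$ by at most $1+t|r_i|$. With (4), this gives

$$P^+-P\le t(\sqrt n\,\nu-\alpha\nu^2)\le n/(4\alpha).$$

It also shows that $P$ can increase only when $\nu<\sqrt n/\alpha$.

Let $T=\sum_{s_i<1}u_i(1-s_i)$. By convexity $P\le T$. For $s_i<1$, we have $L''(s_i)(1-s_i)\le5nu_i$, using (2) when $s_i<1/n$. Therefore

$$\lambda^{\mathsf T}\nabla f\ge T-n,\qquad \lambda^{\mathsf T}(\nabla^2f)\lambda\le5nT+n .$$

If $T\ge2n$, then the Cauchy–Schwarz inequality gives $\nu^2\ge T/(24n)$. So $P$ can increase only from a value of at most $24n^2/\alpha^2$. It starts at zero, and hence $P\le25n^2/\alpha^2$ always.

For $s_i<1/n$ put $y_i=1-ns_i$. Then $\sum y_i^4\le4P$, and $b_i^2=O(1+y_i^4)$ by (2). The first two bounds follow. By convexity $L(s_j)-L(s_j^+)\le|b_jr_j|$, and these quantities sum to at most $\|b\|\nu$. Since $f$ does not increase, the same sum bounds the increase in any one term. □

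## 4 Convergence to the face

We consider three conditions.

- **(a)** The dimension is $d\le2$.
- **(b)** Every set of at most $d+1$ distinct data points is affinely independent.
- **(c)** Every step satisfies the termwise test (5).

Condition (b) allows ties. It holds with probability one for a sample from a density, and then it holds for all bootstrap resamples too.

**Theorem 1.** *Suppose that $\mu$ is not interior. Use ordinary backtracking under (a) or (b), or termwise backtracking on any data. Then $t_k=1$ for all large $k$, and*

$$w_i^{(k)}=\frac mn\hat w_i+O(2^{-k}),\qquad \nu_k^2=n-m+O(4^{-k}).$$

*Moreover $2^{-k}\lambda_k$ converges to a vector $v$ satisfying (1).*

It follows that $\nabla f\to0$ and that the sum of the weights tends to $m/n$. If $\mu$ is in the relative interior of a $j$-dimensional face, and the data are distinct and satisfy (b), then exactly $j+1$ weights survive.

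The proof has a global part and a local part. Extend $s^*$ by putting $s_i^*=\infty$ for $i\in N$. We show first that the iterates come arbitrarily close to $s^*$, and then that they stay close.

### 4.1 Finding the face

**Lemma 2.** *Suppose that $m<n$. For any admissible sequence under (a), (b) or (c), the point $s^*$ is a limit point of $s^{(k)}$ in $(-\infty,\infty]^n$.*

*Proof.* By Lemma 1, the set $\Omega$ of limit points is nonempty and compact. Choose $\bar s\in\Omega$ whose set $B$ of finite coordinates is as small as possible. For $i\in F$ the values $s_i$ are bounded, because $\sum_j\hat w_js_j=1$ and $s_j\ge-C_0$. Hence $F\subseteq B$, and we are done if $B$ is empty. Otherwise let $f_B=\sum_{i\in B}L(s_i)$.

*The limiting iteration.* Take a subsequence along which $s\to\bar s$ and both $t$ and $r$ converge. For $i\notin B$ we have $s_i^+\to\infty$, by the third bound in Lemma 1. In (3) the terms with $i\notin B$ vanish in the limit, and what remains are the Newton equations for $f_B$. So $\Omega$ contains a point with the same finite set $B$, obtained from $\bar s$ by a Newton step for $f_B$ of size $t\in[\tau,1]$.

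Repeating this construction gives an orbit in $\Omega$. The orbit is bounded on $B$, since otherwise $\Omega$ would contain a point with fewer finite coordinates.

It suffices to show that the orbit has a limit point at which

$$\sum_{i\in B}u_iZ_i=0.\tag{6}$$

Indeed the $u_i$ are positive, so (6) implies $B\subseteq F$. Then $B=F$, and strict convexity identifies the limit point as $s^*$.

*Condition (c), or $B=\{1,\dots,n\}$.* Test (5) for $i\in B$, or respectively test (4), passes to the limit. Each step of the orbit then lowers $f_B$ by at least $\alpha\tau\nu_B^2$, where $\nu_B$ is the decrement of $f_B$. The orbit is bounded, so $\nu_B\to0$ and (6) follows.

In the remaining cases $B$ is a proper subset. Then the $Z_i$ with $i\in B$ do not span $\mathbb R^d$, for otherwise all coordinates of $\bar s$ would be finite.

*Condition (a).* These $Z_i$ span at most a line. If they are all zero, then (6) is trivial. Otherwise the orbit is a damped Newton iteration for a function $g$ of one variable, with $g''$ positive and convex. We claim that it is eventually monotone. This is clear if $g$ has no minimizer.

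If $g$ has a minimizer $x^*$, then after a reflection we may suppose that $g''$ is nondecreasing on $[x^*,\infty)$. There $0\le g'(x)\le g''(x)(x-x^*)$, so steps move toward $x^*$ without crossing it. An orbit that never enters $[x^*,\infty)$ is increasing. This proves the claim. A bounded and eventually monotone orbit converges, and its limit has $g'=0$ because $t\ge\tau$.

*Condition (b).* The points $X_i$, $i\in B$, lie in a hyperplane, so the distinct ones are affinely independent. Consider vectors $e\in\mathbb R^B$ that are constant on tied observations and have $\sum_Be_iZ_i=0$. Such a vector is determined by $\sum_Be_i$. They are therefore all multiples of one of them, say $\omega$, which may be zero. The Newton equations for $f_B$ become

$$u_i-L''(s_i)\Delta s_i=\gamma\omega_i\quad(i\in B),\qquad \sum_{i\in B}\omega_i\Delta s_i=0,\tag{7}$$

where the scalar $\gamma$ depends on the step. Along the bounded orbit, $u_i/L''(s_i)\ge c$ for some $c>0$.

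If some $\omega_i=0$, then $\Delta s_i\ge c$ at every step, contradicting boundedness. Suppose next that $\omega$ has entries of both signs. If $\gamma\le0$, then $\Delta s_i\ge c$ wherever $\omega_i>0$. If $\gamma\ge0$, then $\Delta s_i\ge c$ wherever $\omega_i<0$. Either way

$$\sum_{\omega_i>0}\omega_i\Delta s_i=\sum_{\omega_i<0}|\omega_i|\Delta s_i\ge c\min_i|\omega_i|,$$

which again contradicts boundedness.

We may thus take every $\omega_i>0$. Put $q_i=u_i/\omega_i$. By (7), $\gamma$ is the average of the $q_i$ with weights proportional to $\omega_i^2/L''(s_i)$. These weights are bounded away from zero along the orbit. Since $-L'$ is convex, $q_i^+\ge(1-t)q_i+t\gamma$. So each step raises $\min_iq_i$ by at least a fixed multiple of $\max_iq_i-\min_iq_i$. The $q_i$ are bounded, so this range tends to zero. At a limit point $u$ is proportional to $\omega$, which gives (6). □

### 4.2 The doubling phase

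For later use, we allow the mean to move slightly into the hull. If $0<m<n$, fix an interior point $\mu_1$ and put $p=\mu_1-\mu$. For $\delta\ge0$, consider the problem with mean $\mu_\delta=\mu+\delta p$, in which $s_i=1+(Z_i-\delta p)^{\mathsf T}\lambda$. The objects $F$, $N$, $\hat w$ and $s^*$ still refer to $\mu$. If $m=0$ we allow only $\delta=0$.

For points with $s_i>0$ on $N$, define

$$\theta=\max_{i\in F}|s_i-s_i^*|,\qquad\eta=\max_{i\in N}\frac1{s_i},\qquad\rho=\delta\max_{i\in N}s_i,\qquad E=\theta^2+\eta+\rho,$$

with $\theta=0$ if $F$ is empty. Constants in this section may depend on the data, $\mu$, $\mu_1$ and the line search parameters. They do not depend on $\delta$ or $\lambda$.

**Lemma 3.** *If $E$ is small enough, then $t=1$ passes both (4) and (5), and*

$$r_i=1+O(E)\quad(i\in N),\qquad s_i+\Delta s_i=s_i^*+O(E)\quad(i\in F).$$

*Proof.* For small $E$, every $s_i$ exceeds $1/n$, so $b_i=1$ and $\phi_i=s_i$. Also $\delta\le\rho$ is small. Therefore $\|\lambda\|=O(\max_Ns_i)$ and $\delta\|\lambda\|=O(\rho)$.

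Let $\Pi$ be the orthogonal projection onto the span of $\{Z_i\mid i\in F\}$. On $F$ we have $Z_i^{\mathsf T}\lambda=s_i-1+O(\rho)$, and so $\Pi\lambda=O(1)$. Put

$$z_i=(Z_i-\delta p)^{\mathsf T}(\lambda+\lambda^*-2\Pi\lambda),$$

with $\lambda^*=0$ if $m=0$. Then $z_i=s_i^*-s_i+O(\rho)$ on $F$, and $z_i=s_i+O(1)$ on $N$.

Let $w'$ be a positive probability vector with mean $\mu_1$. Put $\zeta=m\{(1-\delta)\hat w+\delta w'\}$, with $\zeta=0$ if $m=0$. Then $\sum_i\zeta_i(Z_i-\delta p)=0$. Hence the vector $(s_i\zeta_i)$ is orthogonal to the subspace in which $r$ lies, while $(z_i/s_i)$ belongs to that subspace. Now

$$1-\frac{z_i}{s_i}-s_i\zeta_i=\begin{cases}2-s_i^*/s_i-s_i/s_i^*+O(\rho),&i\in F,\\ O(\eta+\rho),&i\in N,\end{cases}$$

and both expressions are $O(E)$. Projecting gives $r_i=z_i/s_i+O(E)$, which proves the two estimates.

The full step keeps every $s_i$ above $1/n$. For that step, (5) reads $r_i-\log(1+r_i)\le(1-\alpha)r_i^2$. This holds for $r_i$ near $0$ or near $1$, because $\alpha<1/2$. □

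Lemma 3 can be iterated. Choose $\theta_0$ small, and then $\eta_0$ small in terms of $\theta_0$. Suppose that $\theta\le\theta_0$, $\eta\le\eta_0$ and $\rho\le\eta_0$ at step $k_0$. Let $K\le\infty$ be the first later step with $\rho>\eta_0$. By induction, for $k_0\le k<K$ either line search takes $t_k=1$, and

$$\theta_{k+1}\le\theta_k/4+C(\eta_k+\rho_k)\le\theta_0,\qquad \frac{s_i^{(k+1)}}{s_i^{(k)}}=2+O(E_k)\in\Bigl[\frac32,\frac52\Bigr]\quad(i\in N).\tag{8}$$

Thus $\eta_k$ falls geometrically, and $\rho_k$ is either zero or rises geometrically to the level $\eta_0$. It follows from (8) that

$$\sum_{k_0\le k<K}E_k=O(1).\tag{9}$$

*Proof of Theorem 1.* Here $\delta=0$ and $K=\infty$. Lemma 2 supplies $k_0$. By (8) and (9), $2^{-k}s_i^{(k)}$ has a finite positive limit for each $i\in N$. So $\eta_k=O(2^{-k})$, and then $\theta_k=O(2^{-k})$ by (8). This proves the claim about the weights. It also proves the claim about $\lambda_k$, because the $Z_i$ span $\mathbb R^d$.

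Finally $\nu^2=\sum_ir_i=\sum_ir_i^2$, and so

$$\nu^2=\sum_{i\in N}\{1-(1-r_i)^2\}+2\sum_{i\in F}r_i-\sum_{i\in F}r_i^2 .$$

Since $\sum_F\Delta s_i/s_i^*=0$, we have $\sum_Fr_i=\sum_F\Delta s_i(1/s_i-1/s_i^*)=O(4^{-k})$. Lemma 3 bounds the other two error terms by $O(4^{-k})$ as well. □

### 4.3 Interior points near the boundary

**Theorem 2.** *Fix the data, a boundary point $\mu$, an interior point $\mu_1$ and a tolerance $0<\varepsilon\le0.68$. Use ordinary backtracking under (a) or (b), or termwise backtracking on any data. Stop when $\nu\le\varepsilon$. As $\delta\downarrow0$, the number of steps taken at $\mu_\delta$ is*

$$\log_2(1/\delta)+O(1),$$

*while $\log\mathcal R(\mu_\delta)=(n-m)\log\delta+O(1)$.*

*Proof.* It is enough to prove both claims along a subsequence of any given sequence $\delta\to0$. Let the iteration run without stopping, and choose a subsequence along which every $t_k$ converges. By continuity every $\lambda_k$ converges too. The limits form an admissible sequence for $\mu$, which satisfies (5) if the original sequences do.

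By Lemma 2, that sequence has $\theta<\theta_0$ and $\eta<\eta_0$ at some step $k_0$. For small $\delta$ in the subsequence, the same is true at $\mu_\delta$, and there $\rho=O(\delta)$.

By (8) and (9), $2^{-k}s_i^{(k)}$ is bounded above and away from zero, uniformly for $i\in N$ and $k_0\le k\le K$. Since $\eta_0<\rho_K\le5\eta_0/2$, we get $K=\log_2(1/\delta)+O(1)$. We also get

$$f(\lambda_k)=-(n-m)k\log2+O(1),\qquad k_0\le k\le K.$$

The feasible weights $(1-\delta)\hat w+\delta w'$ show that $\min f=\log\mathcal R(\mu_\delta)\ge(n-m)\log\delta-O(1)$. This proves the second claim. It also shows that

$$f(\lambda_k)-\min f=(n-m)(K-k)\log2+O(1),\qquad k_0\le k\le K.$$

Each step with $\nu>\varepsilon$ lowers $f$ by at least $\alpha\beta\varepsilon^2/(1+\varepsilon)$. So the algorithm stops by step $K+O(1)$. In the other direction, $\nu\le0.68$ implies $f-\min f\le\nu^2$ (Boyd and Vandenberghe, 2004, Equation (9.50)). Since $f$ decreases, the algorithm cannot stop before step $K-O(1)$. □

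## 5 Failure of ordinary backtracking

When $s_i$ doubles, its term lowers $f$ by $\log2$, but test (4) asks it for only $\alpha$. With enough such terms, the surplus covers an increase in the others. The line search then stops guarding the problem on the face.

**Theorem 3.** *There is an integer data set in $\mathbb R^3$ with $\mu=0$ on the boundary of its hull, and one in $\mathbb R^4$ with $\mu=0$ outside its hull, with the following property. For all $\alpha\in(0,1/2)$ and $\beta\in(0,1)$, ordinary backtracking accepts every full step, the weights do not converge, and $\|\nabla f(\lambda_k)\|$ is bounded away from zero.*

Thus the bound on $d$ in (a) is sharp. The proof chooses an orbit first and then fits a function to it, a device used in other settings by Mascarenhas (2014) and Bolte and Pauwels (2022).

*Proof. Step 1: a polygon.* Put $q=(2/3)^8$. For $x=(\xi_1,\xi_2)$ let

$$g(x)=-8\log(1+\xi_1/2)-\log(1-(1-q)\xi_1)-\log(1+\xi_2)-\log(1-\xi_2).$$

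The points $A=(0,1/2)$ and $A'=(1,1/2)$ lie on the same level curve of $g$, which is smooth, closed and strictly convex. We construct a strictly convex polygon with rational vertices $x_0,\dots,x_{M-1}$ in the domain of $g$, such that

$$R_k^{\mathsf T}\Delta_k<0<R_k^{\mathsf T}\Delta_{k-1}\quad\text{for all }k.\tag{10}$$

Here indices are taken modulo $M$, $\Delta_k=x_{k+1}-x_k$, and $R_k=\nabla g(x_k)+\nabla^2g(x_k)\Delta_k$.

Let $V=(\partial_2g,-\partial_1g)$ and $Q=V^{\mathsf T}(\nabla^2g)V$. The flow of $V$ runs clockwise along the level curve, and it carries $A'$ to $A$ in some time $T$. For a small rational $h>0$, put $x_0=A'$, $M=\lfloor T/h\rfloor+1$, and

$$\Delta_k=\Bigl(hV-\frac{3h^2Q}{2\|\nabla g\|^2}\nabla g\Bigr)(x_k),\qquad 0\le k\le M-2.$$

This is a consistent one-step scheme for the flow. The vertices therefore stay within $O(h)$ of the arc from $A'$ to $A$, and $x_{M-1}\to A$ as $h\to0$. On that arc $Q$ is bounded away from zero. For $1\le k\le M-2$, Taylor expansion gives

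$$R_k^{\mathsf T}\Delta_k=-\tfrac12h^2Q+O(h^3),\qquad R_k^{\mathsf T}\Delta_{k-1}=\tfrac12h^2Q+O(h^3),$$

$$\det(\Delta_{k-1},\Delta_k)=-h^3Q+O(h^4).$$

The first of these also holds at $k=0$. There $R_0^{\mathsf T}\Delta_{M-1}\to\nabla g(A')^{\mathsf T}(A'-A)$, which is positive by strict convexity. At the last vertex,

$$R_{M-1}\to(q^2-3q,\,4/3),\qquad\Delta_{M-1}\to(1,0),\qquad\Delta_{M-2}/h\to(4/3,\,3+q).$$

The two relevant inner products tend to $q^2-3q<0$ and $\tfrac43(3-2q+q^2)>0$. So (10) holds for small $h$.

The polygon turns right at every vertex, including the two near $A$ and $A'$. Its total turning tends to $2\pi$ and is a multiple of $2\pi$. It is therefore strictly convex for small $h$. Fix such an $h$.

*Step 2: making the edges Newton steps.* Let $\ell$ be an affine function that is positive at the vertices. The analogue of $R_k$ for $-\log\ell$ is $e_k(\ell)\nabla\ell$, where

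$$e_k(\ell)=\frac{\ell(x_{k+1})-2\ell(x_k)}{\ell(x_k)^2}.$$

By (10) and convexity, $-R_k^{\mathsf T}(x-x_k)$ is positive at every vertex other than $x_k$. Write $-R_k=p_{k1}+p_{k2}$, where the $p_{kj}$ are rational, linearly independent, and close enough to $-R_k/2$ to share this property.

For $\gamma>0$ let $\ell_{kj}(x)=\gamma+p_{kj}^{\mathsf T}(x-x_k)$. As $\gamma\to0$, the quantity $\gamma^2e_l(\ell_{kj})$ tends to $p_{kj}^{\mathsf T}\Delta_k>0$ if $l=k$, and to zero otherwise. Consider the $2M$ linear equations

$$R_l+\sum_{k,j}c_{kj}\gamma^2e_l(\ell_{kj})p_{kj}=0,\qquad l=0,\dots,M-1.$$

Their limit is a nonsingular block diagonal system, with solution $c_{kj}=1/(p_{kj}^{\mathsf T}\Delta_k)$. So for small rational $\gamma$ they have a positive rational solution.

The full Newton step for $g-\sum_{k,j}c_{kj}\gamma^2\log\ell_{kj}$ then takes each $x_l$ to $x_{l+1}$. Clear denominators and put $\lambda=x-x_0$. Up to a positive factor and an additive constant, this function becomes

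$$f_0(\lambda)=-\sum_{i=1}^m\log(1+Y_i^{\mathsf T}\lambda),$$

for a list of rational vectors $Y_i\in\mathbb R^2$ with repetitions. The four terms of $g$ ensure that $0$ is interior to the hull of the $Y_i$.

*Step 3: defeating the line search.* Take as data the points $(Y_i,0)$ together with $J$ copies of $(0,0,1)$. For large $J$, all values of $1+Y_i^{\mathsf T}\lambda$ on the cycle exceed $1/n$, so the extension of the logarithm plays no role. The problem separates. Full Newton steps follow the cycle in the first two coordinates, and they double $s_i$ for the $J$ new points.

With $\nu_0$ the decrement of $f_0$, test (4) at $t=1$ reads

$$f_0^+-f_0+\alpha\nu_0^2\le J(\log2-\alpha).$$

For large $J$ this holds at all $M$ vertices and for all $\alpha<1/2$. The first $m$ weights are then periodic and not constant. The gradient of $f_0$ is nonzero at each vertex, since the Newton step is nonzero there.

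*Step 4: a mean outside the hull.* Return to Step 2 and add a third variable $\xi_3$. Replace each affine function $\ell$ by $\ell+a\xi_3$, where $a=a_k$ for $\ell=\ell_{k1}$ and $a=1$ for all the others. Add one more term, $-\log(1+a_*\xi_3)$.

The points $(x_l,0)$ form a Newton cycle provided that the third Newton equation holds at each of them. That equation is

$$\sum_kc_{k1}\gamma^2e_l(\ell_{k1})\,a_k=a_*-\psi_l,$$

where $\psi_l$ depends on neither $a_*$ nor the $a_k$. The matrix on the left tends to the identity as $\gamma\to0$. So we may fix $\gamma$ small, and then an integer $a_*$ large, to get positive rational $a_k$.

Now repeat Step 3 with a fourth coordinate. Every data point has last two coordinates with positive sum, so $0$ is outside the hull. In both examples, rescaling makes the data integers without changing any $s_i$. □

These orbits never use the extension. The same examples therefore defeat the quadratic extension, and any other one that leaves the logarithm unchanged above $1/n$.

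## 6 A polynomial bound

Theorem 1 does not say how long the search for the face takes. Under the termwise test it takes polynomially many steps.

A nonzero vector in a subspace is *elementary* if its support is minimal. Every nonzero vector of the subspace is a sum of elementary vectors whose nonzero entries agree with it in sign (Rockafellar, 1969). Let $\kappa$ be the largest ratio of absolute values of two nonzero entries in an elementary vector of $W$ or $W^\perp$. This is the circuit imbalance measure (Ekbatani et al., 2022). If the $Z_i$ have integer entries of size at most $U$, then Cramer's rule gives $\kappa\le d!\,U^d$.

**Theorem 4.** *Suppose that $\mu$ is not interior, and consider an admissible sequence satisfying (5). Put $S=(1+C_0)n\kappa$. Then $s_i\le S$ for all $i\in F$ at every step. At some step*

$$k\le Cn^3(n^2+\log\kappa)$$

*we have $s_i>S$ for all $i\in N$. The constant $C$ depends only on $\alpha$ and $\beta$.*

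So $N$ consists of the observations whose $s_i$ has crossed $S$ by that time. The theorem covers termwise backtracking and the classical step $t=1/(1+\nu)$. Its proof separates the coordinates at a gap in their magnitudes, an idea taken from the layered steps of Vavasis and Ye (1996).

*Proof.* The decomposition into elementary vectors has three consequences.

1. For $i\in F$, decomposing $\hat w$ gives an elementary $\omega\ge0$ in $W^\perp$ with $\omega_i>0$. Now $\sum_j\omega_js_j=\sum_j\omega_j$ and $s_j\ge-C_0$. Hence $s_i\le S$.
2. For $i\in N$, decomposing the vector from (1) gives $a\in W$ with $a_i=1$ and $0\le a_j\le\kappa$ for all $j$.
3. For $z\in W$ and any index set $B$, discard the elementary components of $z$ that vanish on $B$. This leaves $z'\in W$ with $z'_B=z_B$ and $\|z'\|_\infty\le\kappa\|z_B\|_1$.

Put $D=C_0^2n^2$ and $G=2D+\log(4C_0n^2\kappa/\alpha)$, so that $e^G>S$. Define

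$$\Psi(s)=\max_{B\cap N\ne\emptyset}\Bigl\{\sum_{i\in B}L(s_i)+\frac G2|B|(|B|+1)\Bigr\}.$$

Initially $\Psi\le Gn^2$. Taking $B$ to be a singleton shows that $\Psi\ge0$ whenever $\min_Ns_i\le e^G$. We show that any step ending with $\min_Ns_i^+\le e^G$ lowers $\Psi$ by at least $\alpha\tau/8$. There can then be at most $8Gn^2/(\alpha\tau)$ such steps before the first one with $\min_Ns_i^+>e^G$, which proves the theorem.

Let $B$ attain the maximum at $s^+$, and put $j=|B|$. Adding an index to $B$ cannot raise the value, so $-L(s_i^+)\ge G(j+1)$ for $i\notin B$. Removing an index shows that $-L(s_i^+)\le Gj$ for $i\in B$, unless $i$ is the only member of $B\cap N$. In that case, exchanging $i$ for another member of $N$ shows that $s_i^+=\min_{l\in N}s_l^+\le e^G$, and the same bound holds.

By Lemma 1, before the step we have

$$\phi_B\equiv\max_{i\in B}\phi_i\le e^{Gj+D},\qquad\phi_i\ge e^{G(j+1)-D}\quad(i\notin B).$$

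Also $\|b-r\|_1\le\sqrt n\|b\|\le C_0n^{3/2}$. Moving the terms outside $B$ to the other side of (3) gives

$$\Bigl|\sum_{i\in B}(b_i-r_i)\frac{z_i}{\phi_i}\Bigr|\le\frac{\alpha\|z\|_\infty}{4\sqrt n\,\kappa\,\phi_B},\qquad z\in W.\tag{11}$$

Apply (11) to the vector $a$ from item 2, for an index in $B\cap N$. Since $\sum_Ba_i/\phi_i\ge1/\phi_B$, a weighted average of $b_i-r_i$ over $B$ is at most $\alpha/4$. Because $b_i\ge1$, it follows that $\|r_B\|\ge1/2$.

Next apply (11) to the vector that item 3 produces from $\Delta s$. Its entries are at most $\kappa\phi_B\sqrt n\|r_B\|$ in size. Therefore

$$\Bigl|\sum_{i\in B}(b_i-r_i)r_i\Bigr|\le\frac\alpha4\|r_B\|\le\frac\alpha2\|r_B\|^2 .$$

Summing (5) over $B$ now yields

$$\sum_{i\in B}\{L(s_i^+)-L(s_i)\}\le-\frac\alpha2t\|r_B\|^2\le-\frac{\alpha\tau}8 .$$

Since $B$ is also a candidate in $\Psi(s)$, we get $\Psi(s^+)\le\Psi(s)-\alpha\tau/8$. □

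We have not tried to reduce the exponent, and path following methods have much better bounds for finding a face. The interest of Theorem 4 is that the iteration used to compute empirical likelihood already solves this linear programming problem, with no outer loop.

## 7 Conclusions

When the empirical likelihood is zero, Newton's method on the self-concordant dual can still converge in a useful sense. For $d\le2$, or for data in general position, ordinary backtracking finds the face containing $\mu$ and the empirical likelihood weights on it. The sum of the weights and the Newton decrement then both reveal how many observations lie on that face. For other data, self-concordance does not ensure this behavior, because the usual line search sees only the sum of the terms. Testing the terms one at a time ensures it for all data and preserves the usual guarantee at interior points. We do not know whether ordinary backtracking can fail for a mean strictly outside the hull when $d=3$.
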